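# The Cost of Reduced Counterexamples: An Exponential Separation between Two Reduction Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing tools shorten a failing input before showing it to the developer. In Generative Test-Driven Development (GTDD), the coding agent sees only the shortened trace, although acceptance is judged on the original population. The GTDD protocol preserves a designated discrepancy during reduction, whereas its experiment preserves any disagreement with the reference. We ask how many counterexamples the agent needs under each rule, and show that the answers differ exponentially. Consider traces of at most $L$ operations with one binary reply. When reduction preserves any disagreement, there is a contract of VC dimension one on which every agent needs $2^{\Omega(L)}$ counterexamples to reach failure rate $1/3$. The order of this exponent is optimal. When reduction preserves the designated discrepancy, every contract of VC dimension $d$ can be implemented to failure rate $\rho$ from $\mathrm{poly}(d,L,\log(1/\rho))$ counterexamples. The agent that achieves this bound raises execution errors on purpose, and no agent can achieve it without doing so.

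## 1 Introduction

Delta debugging removes operations from a failing input for as long as the input keeps failing (Zeller and Hildebrandt, 2002). The result is easier to read, but it may be an input that the program would never meet in use. A developer who repairs it may therefore leave the original failure in place.

Kato (2026) builds reduction into GTDD, a development process for AI coding agents. The evaluator reports reduced failures and keeps their originals private, and a fresh audit decides acceptance. That paper uses two reduction rules. In its protocol, a shorter trace must exhibit the same designated discrepancy as the original. In its experiment, any disagreement with the reference suffices.

The analysis of GTDD bounds what feedback reveals to an agent that tries to overfit. We study the converse question. Does reduced feedback reveal enough to an agent that tries to become correct, and does the answer depend on the rule?

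### 1.1 Contribution

We answer the question for contracts of bounded VC dimension and uniformly sampled failures. The table gives the worst-case number of reports needed to reach tolerance $\rho$.

| Feedback | Number of reports | Source |
|---|---|---|
| Unreduced | $O(d\,\mathrm{polylog}(1/\rho))$ | Głuch and Urbanke (2021) |
| Reduced, designated discrepancy | $\mathrm{poly}(d,L,\log(1/\rho))$ | Theorem 4.4 |
| Reduced, any disagreement | $2^{\Theta(L)}$ for fixed $d\ge1$ and $\rho\le1/3$ | Theorem 4.1, Proposition 4.3 |

The upper bound extends the polylogarithmic dependence on $1/\rho$ to counterexamples that need not belong to the population. The lower bound holds against a fixed, ordinary deletion procedure and against agents with unlimited computation. Its construction makes the reducer carry out an error-tolerant binary search for the least informative counterexample.

### 1.2 Related Work

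Earlier work treats either the engineering of reducers or learning from idealized counterexamples. We are not aware of earlier bounds on the number of delta-debugged counterexamples needed to reach a population tolerance.

**Test reduction.** A reducer can move from one bug to another, which is known as slippage (Chen et al., 2013; Holmes et al., 2016). Our lower bound measures its worst-case effect on development. Globally smallest counterexamples behave differently. They make automata efficiently learnable (Ibarra and Jiang, 1991), and they leave the power of inductive synthesis in the limit unchanged (Jha and Seshia, 2014).

**Learning from counterexamples.** The closest result is that of Głuch and Urbanke (2021), who sample counterexamples from the data distribution conditioned on failure. Braverman et al. (2026) show that the Littlestone dimension governs exact learning against the worst symmetric counterexample generator. The any-disagreement reducer is symmetric in their sense, but their lower bound is free to design the generator. Our upper bound uses the halving principle of Littlestone (1988). Its deliberate errors resemble the abstentions that Goel et al. (2023) use against injected examples.

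**Coding and secret sharing.** Our search code follows the feedback scheme of Horstein (1963) and the theory of searching with lies (Rivest et al., 1980). We additionally need monotonicity under deletion and tolerance of deletions made out of order. Secret sharing based on multiparty communication lower bounds is due to Kumar et al. (2019).

## 2 Problem Setup

We specialize GTDD to one observation per trace and one uniformly sampled failure per round. This isolates reduction from test generation and counterexample selection.

### 2.1 Evaluation Model

Let $\Sigma$ be a countable set of operations, arguments included, and let $\mathcal X$ contain the traces with at most $L$ operations. The reference $c:\mathcal X\to\{0,1\}$ gives the reply observed at the end of a trace. The contract is a class $\mathcal F\ni c$ of VC dimension at most $d$, where $d\ge1$. The population is a finite set $\mathcal U\subseteq\mathcal X$ with uniform distribution $\mu$. The coder knows $\mathcal F$, but neither $c$ nor $\mathcal U$.

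A candidate is any function $f:\mathcal X\to\{0,1,\bot\}$, where $\bot$ is an execution error. Its risk is $R(f)=\mu(f\ne c)$. A failing trace $z$ has status *error* if $f(z)=\bot$ and status *mismatch* otherwise.

### 2.2 Development Feedback

In each round, the coder commits a candidate. Development ends if its risk is zero. Otherwise, the evaluator draws a uniform failing trace $z\in\mathcal U$, reduces it to a subsequence $x$, and reports $(x,c(x))$. Reports may repeat.

The reducer first replaces $z$ by its shortest qualifying prefix. It then works in passes. A pass tries single deletions from left to right and adopts the first variant that qualifies. Reduction stops after a pass in which none qualifies.

- Under the **any-disagreement rule**, every failing trace qualifies.
- Under the **designated rule**, a failing trace qualifies if it has the status of $z$.

The rules coincide for candidates that never return $\bot$.

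### 2.3 Standard Tools

By Sauer's lemma, $\mathcal F$ has at most $\sum_{i\le d}\binom qi$ restrictions to $q$ traces. We also use two further results.

**Nets (Blumer et al., 1989).** For a family of VC dimension at most $v$, a sample of $O((v\log(2/\gamma)+\log(1/\beta))/\gamma)$ independent draws meets every member of probability greater than $\gamma$, except with probability $\beta$. Such a sample is a $\gamma$-net.

**Generalized inner product (Babai et al., 1992).** For $s_1,\dots,s_j\in\{0,1\}^m$, let $\mathrm{GIP}(s)=\bigoplus_{a=1}^m\prod_i s_{i,a}$. A cylinder intersection is an intersection of events, each of which ignores at least one $s_i$. For uniform $s$, every cylinder intersection $Z$ satisfies
$$\bigl|\mathbb E[(-1)^{\mathrm{GIP}(s)}\mathbf 1_Z]\bigr|\le e^{-m/4^j}.\tag{1}$$

## 3 Development under the Designated Rule

This section describes the coder behind the upper bound. It maintains a binary candidate $h$ and a region $S$ containing most failures of $h$. It uses reduced counterexamples to shrink $S$, and deliberate errors to sample from regions it can describe.

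Let $J$ be the least positive integer with $2^J\ge400J/\rho$, and set $\delta=1/(400J)$. A *batch* submits one candidate $n$ times, with $n$ fixed in Appendix B. A member of $\mathcal F$ is *consistent* if it agrees with all reports so far. For $P\subseteq\mathcal X$, let ${\uparrow}P$ contain the traces having a subsequence in $P$.

### 3.1 Sampling a Region

The procedure $\mathrm{Sample}(h,S)$ runs one batch for each length $j\in\{0,\dots,L\}$. Its candidate returns $\bot$ on the traces of $S$ with length $j$ and follows $h$ elsewhere. No shorter trace has status *error*, so the errors are reported unreduced. The procedure returns these traces.

### 3.2 Refinement Step

A step on $(h,S)$ first computes $A=\mathrm{Sample}(h,S)$. It partitions $\mathcal F$ into *cells* according to the replies on all subsequences of traces in $A$. It then repeats the following attempt until one is completed.

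1. Let $\mathcal C$ contain the cells with a consistent member. Choose such a member $g_C$ for each $C\in\mathcal C$, and let $g$ be their majority vote.
2. Set $P=\varnothing$. Write $f_P$ for the candidate equal to $h$ on $P$ and to $g$ elsewhere.
3. Repeat $J$ times: run $\mathrm{Sample}(h,\{f_P\ne h\})$, and then enlarge $P$.
4. Set $h'=f_P$, run one batch with $h'$, and enlarge $P$ once more.
5. Return $h'$ and $S'=S\cap{\uparrow}P$.

To *enlarge* $P$, first check which cells of $\mathcal C$ still have a consistent member. Abandon the attempt if more than a quarter do not. Otherwise, choose a consistent member $g'_C$ in each surviving cell. Add to $P$ every $x$ such that $g_C(x)\ne g'_C(x)$ for at least $|\mathcal C|/8$ surviving cells.

### 3.3 Phases

A phase applies $J$ successive steps, starting from $(h,\mathcal X)$. The coder begins with an arbitrary binary $h$, runs $\lceil\log_2(1/\rho)\rceil$ phases, and commits the last candidate.

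## 4 Theoretical Analysis

We bound the number of rounds before a candidate is within tolerance. Probability is taken over the sampled failures and the coder's own randomness. We treat the two rules in turn and then state the consequence for audits.

### 4.1 Reduction That Preserves Any Disagreement

The first result shows that reduction can defeat every coder on a class of thresholds.

**Theorem 4.1 (Exponential lower bound).** Let $L>20000$, $b=\lfloor(L-1)/20000\rfloor$, and $K=\lfloor e^{0.08b}\rfloor$. There is a contract of VC dimension one, with operations of $2^{O(L)}$ bits, that has the following property under the any-disagreement rule. For every coder, there are a reference and a population on which the first $K$ candidates all have risk above $1/3$ with probability at least $0.99$. The same holds under the designated rule for coders that never use $\bot$.

To see the mechanism, consider a trace that adds $2^{L-1},\dots,2,1$ to a counter, and a candidate that fails exactly when the total exceeds an integer $\theta$. The deletion passes return a subsequence with total $\theta+1$, just beyond what the coder already knows.

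With binary replies, however, a candidate can guess correctly on half of the unknown variants. It can also simulate the reducer and steer it by failing on purpose. We therefore replace binary weights by a code that tolerates misplaced deletions.

Let $\varphi(x)=\max\{x/2,(7x-1)/6\}$. For $D\subseteq[b]$, the *$D$-orbit* of $x_0\ge0$ is
$$x_i=\begin{cases}2x_{i-1}&\text{if }i\in D,\\ \varphi(x_{i-1})&\text{if }i\notin D.\end{cases}$$
Both maps are increasing bijections of $[0,\infty)$, so there is a unique starting point $\kappa(D)>0$ with $x_b=1$. We have $\kappa(\varnothing)=1$. Because $2x\ge\varphi(x)$, enlarging $D$ cannot increase $\kappa(D)$.

**Lemma 4.2 (Search with misplaced deletions).** Let $E\subseteq D\subseteq[b]$ and $0\le\theta<\kappa(D)$. Suppose every $p\in[b]\setminus D$ satisfies
$$\kappa\bigl((D\cap[p-1])\cup\{p\}\cup E\bigr)\le\theta.\tag{2}$$
Then, we have $\kappa(D)-\theta\le(6/7)^b(7/3)^{5|E|}$.

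*Proof.* Let $(x_i)$ be the $D$-orbit of $\theta$, and call $p\notin D$ *low* if $x_{p-1}<1/4$. For a low $p$, consider the orbit of $\theta$ under the set in (2). It agrees with $(x_i)$ through step $p-1$, lies below $1/2$ at step $p$, and ends at or above $1$. Let $p'>p$ be the first later step at which it exceeds $1/2$.

Each step in $(p,p']$ multiplies the orbit by $2$ if it belongs to $E$, and by at most $5/6$ otherwise. Since $2(5/6)^4<1$, we obtain $p'-p<5|E\cap(p,p']|$. Take the smallest low $p$, discard the indices in $[p,p')$, and repeat. The resulting intervals $(p,p']$ are disjoint, so at most $5|E|$ indices are low.

Now compare the $D$-orbits of $\theta$ and $\kappa(D)$. Their gap is multiplied by at least $1/2$ at a low step and by at least $7/6$ at every other step. The final gap is at most $1$, which proves the bound. ∎

Appendix A derives Theorem 4.1 from this lemma. The next result shows that its exponent has the right order. The proof is a packing argument of the kind used for smoothed data (Block et al., 2024).

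**Proposition 4.3 (Exponential upper bound).** Under either rule, a coder can commit a candidate within tolerance in $O(d\,4^L\rho^{-2}\log(2^L/(\rho\alpha)))$ rounds with probability at least $1-\alpha$.

*Proof.* Set $\gamma=\rho2^{-L-1}$ and $T=\lfloor1/\gamma\rfloor+1$. For $t=1,\dots,T$, choose a consistent $g_t\in\mathcal F$ and let $D_t$ be the law of its report. Submit $g_t$ often enough that its reports form a $\gamma$-net for the sets $\{g\ne c\}$, $g\in\mathcal F$, except with probability $\alpha/T$.

Suppose all these samples are nets and all risks exceed $\rho$. The measure $\nu(x)=\mu({\uparrow}\{x\})$ has total mass at most $2^L$, and the density $p_t=D_t/\nu$ is at most $1/\rho$. For $s>t$, the density $p_s$ is supported on $\{g_s\ne c\}$, so $\int p_sp_t\,d\nu\le\gamma/\rho$. Cauchy–Schwarz gives
$$T^2\le2^L\int\Bigl(\sum_tp_t\Bigr)^2d\nu\le\frac{2^L(T+\gamma T^2)}{\rho}=\frac{T}{2\gamma}+\frac{T^2}{2}.$$
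This contradicts $T>1/\gamma$. ∎

### 4.2 Reduction That Preserves the Designated Discrepancy

Preserving the status removes the exponential dependence on $L$ and retains a polylogarithmic dependence on the tolerance.

**Theorem 4.4 (Polynomial upper bound).** Let $\rho,\alpha\in(0,1/3]$. Under the designated rule, the coder of Section 3 ends with risk at most $\rho$, with probability at least $1-\alpha$, after
$$\widetilde O\bigl(d^2L^4\log^4(1/\rho)\bigr)$$
rounds. The hidden factor is polynomial in $\log(dL/\alpha)$ and $\log\log(3/\rho)$. The bound holds for every reducer that maps the candidate, the reference, the failing trace, and fresh randomness to a subsequence with the same status.

The proof, given in Appendix B, rests on a dichotomy. New reports either eliminate a constant fraction of the cells or can be explained by changes within cells. The first outcome occurs only $\widetilde O(dL)$ times per step. In the second, the reports lie where members of a cell disagree, and few traces of $S$ have a subsequence there. The reports then locate their hidden originals in a small part of $S$.

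### 4.3 Acceptance by a Fresh Audit

Both theorems transfer to the GTDD acceptance rule.

**Corollary 4.5 (Time to acceptance).** In the setting of Theorem 4.1, suppose the audits bound false acceptance by $\alpha$ at a tolerance $\rho\le1/3$. For every coder, some instance has acceptance probability at most $\alpha+0.01$ over the first $K$ rounds. Under the designated rule, $\mathrm{poly}(d,L,\log(a/\alpha))$ rounds produce a candidate that passes a zero-failure audit of $a$ cases with probability at least $1-2\alpha$.

*Proof.* Before the first acceptance, every audit decision is a rejection. Apply Theorem 4.1 to the coder that is always told of a rejection. For the second claim, apply Theorem 4.4 with tolerance $\alpha/a$ and take a union bound over the audit cases. ∎

## 5 Discussion

The results identify the preserved discrepancy as a design choice that affects how much the coder can learn.

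**Reduction rules.** The designated rule lets a coder decline reduction on a region of its choice. Theorem 4.1 shows that the rule gives no worst-case protection to a coder that leaves this option unused. Reporting the original trace alongside the reduced one protects such coders too, because the bound for unreduced counterexamples then applies.

**Scope of the lower bound.** The constant in the exponent is small, and the theorem makes no prediction for the 40-operation traces of the GTDD experiment. Long arguments are unavoidable, since halving learns any contract over a finite alphabet from $O(dL\log(2|\Sigma|))$ counterexamples. The proof uses the left-to-right order, and we do not know the answer for a random deletion order.

**Scope of the upper bound.** Theorem 4.4 counts reports rather than computation, and we do not claim that its exponents are optimal. It does not cover targeted test generation or traces with several checked replies.

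## 6 Conclusion

We compared the two reduction rules of GTDD by the number of counterexamples needed to reach a population tolerance. Preserving any disagreement can force exponentially many rounds at VC dimension one. Preserving the designated discrepancy always permits a number of rounds polynomial in the dimension, the trace length, and $\log(1/\rho)$.

## Appendix A: Proof of Theorem 4.1

Each subsequence of a population trace will reveal a prefix of a secret, and its reply will be the next bit. We assign ranks to subsequences and show that the revealed rank grows by at most one per round.

### A.1 Construction

**Positions and ranks.** Set $r=1000$ and $B=2rb$. A population trace has $10B+1\le L$ positions. From left to right, these are $b$ blocks of $2r$ positions, $9B$ padding positions, and one final position.

For a set $I$ of retained positions, call a block *dead* if fewer than $r$ of its positions remain, and *alive* otherwise. Let $D(I)$ be the set of dead blocks. The rank of $I$ is $\lceil K\kappa(D(I))\rceil$ if $I$ contains the final position, and zero otherwise. Rank is monotone under inclusion, and the full set has rank $K$.

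Order the nonempty sets by rank, then by size, and then arbitrarily. No set contains a set that comes after it.

**The secret.** Let $M=2^{4L}$. The secret $\sigma$ is a binary string with one segment of $M$ bits for each nonempty set, in this order. Write $\Lambda\le2^LM$ for its length.

**Shares.** To share a bit $y$ among $I$, give each $i\in I$ a pair $(s_i,t_i)\in\{0,1\}^m\times\{0,1\}$, uniformly subject to
$$\mathrm{GIP}(s)\oplus\bigoplus_{i\in I}t_i=y.$$
Any proper subset of the shares is uniform. Fixing the $t_i$ and applying (1) shows that changing $y$ changes the probability of a cylinder intersection by at most $2e^{-m/4^L}$. Set $\xi=2^{-L-5}$, and choose $m=2^{O(L)}$ with $2^{L+1}\Lambda e^{-m/4^L}\le\xi$.

**Population and contract.** Independently for every nonempty $I$, choose a uniform index $p(I)$ in its segment and form the $\Lambda$-bit word
$$w_I=\sigma_1\cdots\sigma_{p(I)-1}\,1\,0\cdots0.$$
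Share each bit of $w_I$ independently among $I$. Operation $i$ consists of its position and all its shares, which takes $2^{O(L)}$ bits. The resulting trace is uniform on a finite set, which is the population $\mathcal U_\sigma$.

For a nonempty trace $x$ whose positions increase and form the set $I$, let $w(x)$ be the word decoded from its shares for $I$. Set $w(x)=0$ for all other traces. Reading words as integers, define $c_\sigma(x)=\mathbf 1[w(x)\le\sigma]$. These thresholds form a class of VC dimension one. For $z\in\mathcal U_\sigma$, the subsequence $z_I$ has reply $\sigma_{p(I)}$.

### A.2 Guessing Unknown Replies

For a family $\mathcal A$ of nonempty sets, let $q_{\mathcal A}$ be the probability, over uniform $z\in\mathcal U_\sigma$, that $f(z_I)=\sigma_{p(I)}$ for all $I\in\mathcal A$. Call $(f,\sigma)$ *$t$-typical* if
$$q_{\mathcal A}\le\tfrac54\,2^{-|\mathcal A|}$$
holds for every family of at most $L$ sets of rank above $t$. For $t<K$, applying this to the full set gives $R(f)\ge3/8$.

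**Lemma A.1.** Fix $f$ and the segments of rank at most $t$, and let the other bits of $\sigma$ be uniform. Then, $(f,\sigma)$ is $t$-typical except with probability $\eta=2^{L^2}\exp(-2^{2L-9})$.

*Proof.* Fix a nonempty family $\mathcal A$ as above. Let $I^*$ be its last set, and let $\mathcal A'=\mathcal A\setminus\{I^*\}$.

Modify the trace distribution by sharing zero in place of $w_H$ for every $H$ after $I^*$, one bit at a time. No member of $\mathcal A$ contains such an $H$. Conditional on everything else, the events defining $q_{\mathcal A}$ and $q_{\mathcal A'}$ are therefore cylinder intersections in the shares of the changed bit. Their modified probabilities $\tilde q_{\mathcal A}$ and $\tilde q_{\mathcal A'}$ differ from the originals by at most $\xi$.

In the modified distribution, condition on $p(I^*)=p$. Let $a_p^y$ be the probability that $f$ is correct on $\mathcal A'$ and $f(z_{I^*})=y$. This number depends only on $\sigma_1,\dots,\sigma_{p-1}$. Averaging over the segment gives
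$$\tilde q_{\mathcal A}=\frac1M\sum_pa_p^{\sigma_p}\le\frac{\tilde q_{\mathcal A'}}2+Y_{\mathcal A},\qquad Y_{\mathcal A}=\frac1{2M}\sum_p(-1)^{\sigma_p}(a_p^0-a_p^1).$$
The terms of $Y_{\mathcal A}$ are martingale differences bounded by $1/(2M)$. Azuma's inequality gives $\Pr(Y_{\mathcal A}>\xi)\le e^{-2M\xi^2}=\exp(-2^{2L-9})$.

There are at most $2^{L^2}$ families. Except with probability $\eta$, all of them satisfy $q_{\mathcal A}\le q_{\mathcal A'}/2+5\xi/2$. Induction from $q_\varnothing=1$ gives $q_{\mathcal A}\le2^{-|\mathcal A|}+5\xi\le\frac542^{-|\mathcal A|}$. ∎

### A.3 One Round

**Lemma A.2.** If $t<K$ and $(f,\sigma)$ is $t$-typical, the report has rank above $t+1$ with probability at most $4(5e/16)^{2B}$.

*Proof.* Consider a run whose report has rank above $t+1$. Prefix search kept the whole trace, because proper prefixes have rank zero. By monotonicity, every adopted variant has rank above $t$.

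Call a tested variant a *skip* if it has rank above $t$ and $f$ is correct on it. Follow the passes until reduction stops or $B$ padding operations have been deleted. This initial stretch contains at most $2B$ deletions.

*Many skips are unlikely.* Record, in order, whether each tested variant of rank above $t$ was skipped or adopted. The record determines the position sets of these variants. The sets are distinct, because different passes test different sizes.

If the stretch has at least $8B$ skips, cut the record at the $8B$-th skip. There are at most $\binom{10B}{2B}\le(5e)^{2B}$ such records. By typicality, each occurs with probability at most $\frac542^{-8B}$ for a uniform population trace. Conditioning on failure multiplies probabilities by at most $3$, which gives the claimed bound.

*Few skips force a low rank.* Suppose the stretch has fewer than $8B$ skips. Deleting padding preserves rank, so stopping within the stretch would require more than $8B$ skips in the last pass. Hence $B$ padding operations were deleted. Let $D$ be the set of dead blocks at that moment, and set $\theta=t/K$.

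At any moment, call an alive block $p$ *removable* if adding $p$ to the current dead set leaves $\kappa$ above $\theta$. A removable block was also removable at all earlier moments. It retains at least $r$ operations, and deleting any one of them leaves the rank above $t$. A pass that deletes an operation to its right thus makes at least $r$ skips. Since $rB>8B$, no block is removable at the end of the stretch.

Let $E\subseteq D$ contain the blocks that died in a pass at whose start some block to their left was removable. For each such block, all $r+1$ passes that deleted its operations up to its death made at least $r$ skips. Therefore, we have $r^2|E|\le8B$, that is, $|E|\le16b/r$.

We now check (2) for $p\notin D$. Consider the moment just before the first death of a block $q>p$ outside $E$, or the end of the stretch if there is no such death. At that moment, $p$ is not removable, and the dead set is contained in $(D\cap[p-1])\cup E$. Monotonicity of $\kappa$ gives (2).

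Lemma 4.2 now yields
$$\kappa(D)-\theta\le(6/7)^b(7/3)^{0.08b}\le e^{-0.08b}\le1/K.$$
The rank at the end of the stretch is at most $t+1$, and later deletions cannot raise it. This contradicts the choice of the run. ∎

### A.4 All Rounds

Fix the coder's randomness and draw $\sigma$ uniformly. Let $G_t$ be the event that, for every $s\le t$, the pair $(f_s,\sigma)$ is $(s-1)$-typical and report $s$ has rank at most $s$. We bound the probability that $G_t$ holds while $(f_{t+1},\sigma)$ is not $t$-typical.

Fix sets $I_1,\dots,I_t$ of rank at most $t$. In an auxiliary experiment, draw $z_1,\dots,z_t$ independently and uniformly from $\mathcal U_\sigma$, and give the coder each $(z_s)_{I_s}$ with its reply. Extend the coder arbitrarily to histories that cannot otherwise occur.

This view consists of complete sharings for subsets of the $I_s$, independent uniform shares, and bits from segments of rank at most $t$. Given the view and those segments, the remaining bits of $\sigma$ are uniform. By Lemma A.1, the next candidate fails to be $t$-typical with probability at most $\eta$.

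On $G_t$, the first $t$ candidates have risk above $1/3$. Each outcome $(\sigma,z_1,\dots,z_t)$ in $G_t$ is therefore at most $3^t$ times as likely in the real process as in the auxiliary one. Summing over the choices of $I_1,\dots,I_t$ bounds the required probability by $(3\cdot2^L)^t\eta$. Together with Lemma A.2, this gives
$$\Pr(G_K\text{ fails})\le K\Bigl((3\cdot2^L)^K\eta+4(5e/16)^{4000b}\Bigr)<0.01,$$
where we used $K\le e^{0.08b}\le2^L$ and $L>20000$.

On $G_K$, the first $K$ candidates have risk at least $3/8$. Averaging over the coder's randomness and then fixing a suitable $\sigma$ proves the first claim. The second follows because the two rules coincide without $\bot$. ∎

## Appendix B: Proof of Theorem 4.4

We first fix the batch size and count rounds. We then show that every phase halves an upper bound on the risk. If a submitted candidate has risk zero, there is nothing further to prove.

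**Batch size and round count.** Let $\mathcal W$ contain the sets $\{g\ne g'\}$ and ${\uparrow}\{g\ne g'\}$ for $g,g'\in\mathcal F$. Any $q\ge d$ traces have at most $q2^L$ subsequences, so $\mathcal W$ has at most $2(eq2^L/d)^{2d}$ restrictions to them. Its VC dimension is therefore $O(dL)$.

A step has at most $((L+1)n2^L+1)^d$ cells. Every abandoned attempt eliminates a quarter of the remaining cells, and the cell of $c$ always remains. A step thus makes $O(d(L+\log n))$ attempts, and the whole run uses $O(J^3Ld(L+\log n))$ batches.

Choose $n=\widetilde O(dL^2J)$ so that, with probability at least $1-\alpha$, every batch is a $\delta/(L+1)$-net in the following sense.

- In the batch for length $j$ in $\mathrm{Sample}(h,S)$, the drawn originals form a net for the sets $W\cap S\cap\Sigma^j$, $W\in\mathcal W$.
- In item 4 of an attempt, the reports form a net for $\mathcal W$ under their own distribution.

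The net theorem applies conditionally on the past in both cases. Multiplying by the number of batches gives the stated round count. We assume from now on that all batches are nets.

The candidate for length $j$ has risk at most $\mu(S\cap\Sigma^j)+R(h)$. Summing over $j$ shows that every $W\in\mathcal W$ disjoint from the output of $\mathrm{Sample}(h,S)$ satisfies
$$\mu(W\cap S)\le\delta\bigl(\mu(S)+R(h)\bigr).\tag{3}$$

**One enlargement.** Consider the completed attempt of a step on $(h,S)$, and let $Q$ be the set selected by one enlargement. Members of a cell agree on all subsequences of traces in $A$, so (3) applies to ${\uparrow}\{g_C\ne g'_C\}$. A trace in ${\uparrow}Q$ belongs to at least $|\mathcal C|/8$ of these sets. Markov's inequality gives
$$\mu(S\cap{\uparrow}Q)\le8\delta\bigl(\mu(S)+R(h)\bigr).\tag{4}$$

Next, suppose $g(x)\ne c(x)$ and $x\notin Q$. At least half of the $g_C$ are wrong at $x$, and at least $|\mathcal C|/4$ of their cells survive. Fewer than $|\mathcal C|/8$ change their reply, so at least $|\mathcal C|/8$ of the $g'_C$ are wrong at $x$. Every measure $\nu$ therefore satisfies
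$$\nu\bigl(\{g\ne c\}\setminus Q\bigr)\le8\max_C\nu(g'_C\ne c).\tag{5}$$

**One step.** Let $u=\mu(f_P\ne c,\ h=c)$, so that $\mu(f_P\ne h)\le u+R(h)$. In item 3, apply (5) to the restriction of $\mu$ to $\{f_P\ne h\}$, and bound its right side by (3). One repetition replaces $u$ by at most $8\delta(u+2R(h))$. After $J$ repetitions, we have
$$\mu(h'\ne c,\ h=c)\le2^{-J}+32\delta R(h).\tag{6}$$

In item 4, every possible report either lies in $P$ already or is a failure of $g$. Each $g'_C$ has error at most $\delta$ under the report distribution. By (5), a fresh report lies outside the final $P$ with probability at most $8\delta$. If the report lies in $P$, its original lies in ${\uparrow}P$. Hence, we have
$$\mu\bigl(\{h'\ne c\}\setminus{\uparrow}P\bigr)\le8\delta R(h').\tag{7}$$
Summing (4) over the $J+1$ enlargements gives
$$\mu(S')\le\bigl(\mu(S)+R(h)\bigr)/25.\tag{8}$$

**One phase.** Let $(h_j,S_j)$ be the pair after $j$ steps, and suppose $R(h_0)\le\varepsilon$ for some $\varepsilon\ge\rho$. The choice of $J$ gives $2^{-J}\le\delta\varepsilon$. By (6) and induction, each step creates new failures of mass at most $65\delta\varepsilon$, and $R(h_j)\le2\varepsilon$ holds throughout the phase.

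The mass of failures outside $S_j$ starts at zero. By (6) and (7), it grows by at most $81\delta\varepsilon$ per step. By (8), we have $\mu(S_J)\le25^{-J}+\varepsilon/12$. Consequently,
$$R(h_J)\le\frac{81\varepsilon}{400}+\frac{\varepsilon}{400}+\frac{\varepsilon}{12}<\frac\varepsilon2.$$
Starting from $\varepsilon=1$, the risk is at most $\rho$ after $\lceil\log_2(1/\rho)\rceil$ phases. ∎
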